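# Power Control by Pricing in Networks With Heterogeneous Users: The Worst-Case Convergence Threshold Is One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work studies the distributed price iteration proposed by Stupia, Sanguinetti, Bacci and Vandendorpe for parallel interference channels shared by rate maximizers and energy-efficiency maximizers. Its convergence guarantee rests on a co-coercivity conjecture, which we disprove. We then determine how much interference the iteration tolerates in the worst case, with its inner game solved exactly. If their interference matrix has spectral radius below 1/2, the powers converge to the Nash equilibrium for all nonsummable step sizes below an explicit bound. The constant 1/2 cannot be raised. We construct networks with spectral radius arbitrarily close to 1/2 on which the iteration, started from zero prices, oscillates forever for all sufficiently small nonsummable step sizes. These networks are large, but each has a unique equilibrium, which simultaneous best responses reach.**

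## I. Introduction

Links that share a band need not share an objective. A mains-powered access point may seek a high rate, while a battery-powered terminal seeks a high energy efficiency (EE). Stupia, Sanguinetti, Bacci and Vandendorpe [1] modeled this situation as a game and recast it as a quasi-variational inequality (QVI). They derived a distributed algorithm in which every EE user charges itself a price for power. An inner layer finds the waterfilling equilibrium at the current prices. An outer layer then raises the price of each user that spends more than its energy-efficient power, and lowers it otherwise. We ask how much interference this scheme can withstand.

### A. Related works

For rate maximizers, iterative waterfilling [2] converges when the matrix of worst-case normalized cross gains has spectral radius below one [3]. The two-layer scheme originates in [4], where prices enforce interference constraints common to all users. In [1], each user's constraint moves with the other users' powers. Convergence is obtained there by assuming that the price map is co-coercive [1, Proposition 10]. This property is conjectured to follow from the paper's uniqueness conditions [1, Remark 5].

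Sufficient conditions for uniqueness in EE games are given in [5]–[7]. The closest later work is that of Thiran, Stupia and Vandendorpe [8]. They weaken the interference condition of [1] for EE users and prove convergence of best responses, under a Lipschitz hypothesis on the optimal total powers. To our knowledge, no later work settles the conjecture or gives a convergence condition for the price iteration in terms of the channel data alone.

Three ideas used below are borrowed. Logarithmic coordinates are standard in power control (see [9]), and our distance is a form of Hilbert's projective metric [10]. Scarf [11] showed that price adjustment can cycle around a unique equilibrium in exchange economies. The delay caused by a saturated integrator is known in control as windup [12].

### B. Contributions

Let $\mathbf M=\mathbf I-\mathbf B$, where $\mathbf B$ is the matrix that [1] assumes positive definite.

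- The conjecture of [1] is false. The price map fails to be monotone for two users with arbitrarily small positive cross gains (Proposition 2).
- The iteration nevertheless converges if $\rho(\mathbf M)<1/2$ and the steps are nonsummable and obey an explicit bound. No co-coercivity or Lipschitz hypothesis is needed (Theorem 1).
- Our main result is that $1/2$ cannot be replaced by any larger constant, however small the steps are required to be (Theorem 2).

Best responses converge whenever $\rho(\mathbf M)<1$ (Proposition 1), so the failure is caused by the pricing layer.

### C. Organization

Section II describes the game and the iteration, and Section III examines co-coercivity. Sections IV and V treat the two sides of the threshold. Section VI concludes, and the longer proofs are in the appendices.

### D. Notation

Vectors and matrices are boldface. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean and spectral norms, and $[x]^+=\max(x,0)$. Logarithms are natural, and $1/0=\infty$.

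## II. The Game and the Price Iteration

### A. Heterogeneous game

There are $K$ users and $N$ subchannels. User $k$ chooses $\mathbf p_k\in\mathbb R_+^N$ with $\mathbf 1^T\mathbf p_k\le P_k$. After normalization by its direct gain, it sees the noise plus interference

$$z_k(n)=\xi_k(n)+\sum_{i\ne k}D_{k,i}(n)p_i(n),\tag{1}$$

where $\xi_k(n)>0$ and $D_{k,i}(n)\ge0$. Users in $\mathcal K_R$ and in $\mathcal K_E$ maximize, respectively,

$$R_k=\sum_n\log\Big(1+\frac{p_k(n)}{z_k(n)}\Big)\quad\text{and}\quad\frac{R_k}{\Psi_k+\mathbf 1^T\mathbf p_k},\tag{2}$$

where $\Psi_k>0$ is the circuit power.

Waterfilling at level $w$ spends the power $T(w,\mathbf z)=\sum_n[w-z(n)]^+$. Let $\varphi(w,z)=w\log(w/z)-w+z$ for $w\ge z$, and let $\varphi=0$ otherwise. Define the levels $\bar w_k(\mathbf z_k)$ and $W_k(\mathbf z_k)$ by

$$T(\bar w_k,\mathbf z_k)=P_k,\qquad\sum_n\varphi(W_k,z_k(n))=\Psi_k.\tag{3}$$

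The second equation is Dinkelbach's optimality condition [1, (20)]. The best response is waterfilling at level $\bar w_k$ for $k\in\mathcal K_R$, and at level $\min(W_k,\bar w_k)$ for $k\in\mathcal K_E$ [1, Section II]. A Nash equilibrium (NE) is a fixed point of these responses.

With $\varsigma_k(n)=\xi_k(n)+P_k+\sum_{i\ne k}D_{k,i}(n)P_i$, the interference matrix is

$$M_{k,k}=0,\qquad M_{k,i}=\max_n\frac{D_{k,i}(n)\,\varsigma_i(n)}{\xi_k(n)}\quad(i\ne k).\tag{4}$$

The matrix in [1, (40)] is exactly $\mathbf B=\mathbf I-\mathbf M$.

### B. Price iteration

A price vector $\boldsymbol\gamma\in\mathbb R_+^K$ has $\gamma_k=0$ for $k\in\mathcal K_R$. The inner layer returns the priced equilibrium $\mathbf p(\boldsymbol\gamma)$, defined by

$$p_k(n)=[w_k-z_k(n)]^+,\qquad w_k=\min\{1/\gamma_k,\bar w_k(\mathbf z_k)\}.\tag{5}$$

For $k\in\mathcal K_E$, put $\Omega_k=T(W_k,\mathbf z_k)$ and

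$$\Phi_k(\boldsymbol\gamma)=\Omega_k-T(w_k,\mathbf z_k).\tag{6}$$

For rate users, $\Omega_k=P_k$ and $\Phi_k=0$. Algorithm 3 of [1] starts from $\boldsymbol\gamma^{(0)}=\mathbf 0$ and iterates

$$\gamma_k^{(j+1)}=\big[\gamma_k^{(j)}-\tau^{(j)}\Phi_k(\boldsymbol\gamma^{(j)})\big]^+.\tag{7}$$

As in [1, Proposition 10], we study the infinite sequence, with (5) solved exactly and no stopping test.

### C. Comparison of two profiles

Take two feasible profiles with interference vectors $\mathbf z$ and $\mathbf z'$. Let $I_k$ be the smallest interval containing $0$ and all the numbers $\log(z_k(n)/z_k'(n))$, and let $V_k$ be its length.

**Lemma 1.** *(a) Both $\log\frac{W_k(\mathbf z_k)}{W_k(\mathbf z_k')}$ and $\log\frac{\bar w_k(\mathbf z_k)}{\bar w_k(\mathbf z_k')}$ belong to $I_k$.*

*(b) Form two new profiles by waterfilling against $\mathbf z$ and $\mathbf z'$ at positive levels $w_i\le\bar w_i(\mathbf z_i)$ and $w_i'\le\bar w_i(\mathbf z_i')$. The lengths for the new pair satisfy*

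$$V_k^{\rm new}\le\sum_iM_{k,i}\Big(V_i+\operatorname{dist}\big(\log(w_i/w_i'),I_i\big)\Big).\tag{8}$$

**Proposition 1.** *If $\rho(\mathbf M)<1$, then the NE $\mathbf p^\star$ and every $\mathbf p(\boldsymbol\gamma)$ exist and are unique. Simultaneous best responses converge to $\mathbf p^\star$ from every feasible profile.*

*Proof:* Appendix A proves both statements by interpolating the levels geometrically. ∎

## III. Analysis of the Co-Coercivity Assumption

Let $\mathbf A$ have entries $\max_nD_{k,i}(n)/\xi_k(n)^2$, with $D_{k,k}=1$, and set

$$\beta=\frac{\lambda_{\min}((\mathbf B+\mathbf B^T)/2)}{\max_{k,n}\varsigma_k(n)^2},\qquad\Gamma=\frac{\|\mathbf A\|}{\beta},\qquad\kappa=\frac{\beta}{1+\Gamma^{-2}}.\tag{9}$$

The uniqueness conditions of [1, Theorem 3] require that $\mathbf B$ be positive definite and that $\mathbf p\mapsto\boldsymbol\Omega$ have Lipschitz constant below $1/\Gamma$. The conjecture is that they imply

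$$(\boldsymbol\gamma-\boldsymbol\gamma')^T(\boldsymbol\Phi(\boldsymbol\gamma)-\boldsymbol\Phi(\boldsymbol\gamma'))\ge\kappa\|\boldsymbol\Phi(\boldsymbol\gamma)-\boldsymbol\Phi(\boldsymbol\gamma')\|^2,$$

and the simulations of [1] accordingly use the step $2\kappa$. Monotonicity is the weaker property that the left side is nonnegative.

**Proposition 2.** *(a) Suppose that $\rho(\mathbf M)<1$ and $\boldsymbol\Phi$ is monotone. Then, for each $k\in\mathcal K_E$, $\Omega_k$ is constant over all price vectors with $\gamma_k\ge1/\min_n\xi_k(n)$.*

*(b) Take two EE users with $N=1$, $\xi_k=P_k=\Psi_k=1$ and $D_{1,2}=D_{2,1}=d$. For all small $d>0$, the uniqueness conditions of [1] hold and $\boldsymbol\Phi$ is not monotone.*

*(c) Under those conditions, the step $2\kappa$ can make the equilibrium price repelling.*

*Proof:* (a) Let $\boldsymbol\gamma,\boldsymbol\gamma'$ be two such vectors. User $k$ is silent at both, so $\Phi_k=\Omega_k$, and raising $\gamma_k$ leaves $\boldsymbol\Phi$ unchanged. Letting $\gamma_k\to\infty$ in the monotonicity inequality gives $\Phi_k(\boldsymbol\gamma)\ge\Phi_k(\boldsymbol\gamma')$. Symmetry gives equality.

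(b) As $d\to0$, we have $\mathbf B\to\mathbf I$, $\Gamma$ stays bounded, and the Lipschitz constant of $\boldsymbol\Omega$ is $O(d)$. By (3), $dW/dz=(W/z-1)/\log(W/z)>1$, so $\Omega_1=W_1-z_1$ increases strictly with $p_2$. The prices $(1,0)$ and $(1,1)$ give $p_2=1$ and $p_2=0$. Now apply (a).

(c) Take one EE user with $N=3$, $\xi(n)=1$, $P=1/5$, and $\Psi$ so small that $W<\bar w$. Then $\Omega$ is constant and $2\kappa>\beta=1/1.44$. Near the equilibrium, $\Phi(\gamma)=3(W-1/\gamma)$. Hence $2\kappa\Phi'(1/W)>3/1.44>2$. ∎

## IV. Convergence Below One Half

The next result allows each user its own steps $\tau_k^{(j)}$ in (7). In particular, users may skip updates.

**Theorem 1.** *Assume $\rho(\mathbf M)<1/2$. For each $k\in\mathcal K_E$, let*

$$0\le\tau_k^{(j)}\le\frac1{N\min_n\varsigma_k(n)^2},\qquad\sum_j\tau_k^{(j)}=\infty.\tag{10}$$

*Then $\mathbf p(\boldsymbol\gamma^{(j)})\to\mathbf p^\star$ from every initial price vector.*

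*Proof:* Appendix B shows that the limit superior of the distance term in (8) is at most that of $V_i$. This accounts for the factor two. ∎

**Remark 1.** *The bound in (10) cannot be multiplied by a constant larger than two. In the example of Proposition 2(c), with general $N$ and small $P$, every constant step above $2/N$ makes the equilibrium repelling.*

## V. Oscillations Above One Half

One might expect smaller steps to extend Theorem 1 to $\rho(\mathbf M)<1$. In the worst case they give no larger constant at all.

**Theorem 2.** *For every $\bar\rho\in(1/2,1]$ there exist a heterogeneous network and a number $\tau_0>0$ with the following properties.*

- *We have $\rho(\mathbf M)\le\|\mathbf M\|<\bar\rho$. Thus $\mathbf B$ is positive definite, the NE is unique, and simultaneous best responses converge to it.*
- *If $\boldsymbol\gamma^{(0)}=\mathbf 0$, $0\le\tau^{(j)}\le\tau_0$ and $\sum_j\tau^{(j)}=\infty$, then $\mathbf p(\boldsymbol\gamma^{(j)})$ does not converge.*

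*Proof:* Appendix C reduces (7) to a piecewise linear system at low signal-to-noise ratio (SNR). Appendix D constructs the network and follows its trajectory. ∎

The idea is to arrange users in a chain with cross gain $\alpha$. Suppose that the interference at one user swings by $\pm h$. Its preferred water level then swings by $\pm h$ too. If its actual level stays at the old extreme until the interference has reached the new one, its power swings by $\pm2h$. The next user sees a swing of $\pm2\alpha h$. For $\alpha>1/2$, a long chain therefore amplifies enough to drive its own input through a very weak link.

The required delays come from the power budgets. While a budget binds, the price can keep falling without changing the power, and it then takes time to come back. Reducing the step slows all these processes equally, so the cycle survives.

The networks of Theorem 2 are very large. Closer to $\rho(\mathbf M)=1$, five users suffice for local instability.

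**Proposition 3.** *There is a network with five EE users, five subchannels and $\|\mathbf M\|<0.96$ whose equilibrium price vector is an unstable fixed point of (7) for every constant step $\tau>0$.*

*Proof:* Appendix E computes the spectrum of a circulant Jacobian. ∎

## VI. Conclusion

The price iteration of [1] is not co-coercive in general. With suitably bounded nonsummable steps it converges for $\rho(\mathbf M)<1/2$, and no larger constant is valid. In particular, the co-coercivity assumption of [1, Proposition 10] cannot simply be dropped in exchange for smaller steps.

Two cases are left open. One is $\rho(\mathbf M)=1/2$. The other is small-step convergence for $\rho(\mathbf M)>1/2$ under the additional Lipschitz condition of [1], which our constructions in Section V are not designed to satisfy.

## Appendix A: Proofs of Lemma 1 and Proposition 1

Fix a user and write its interval as $[-a,b]$. The functions $[w-z]^+$ and $\varphi(w,z)$ are homogeneous of degree one, nondecreasing in $w$ and nonincreasing in $z$. Hence $e^{-a}\mathbf z'\le\mathbf z\le e^b\mathbf z'$ implies the same inequalities between the roots of (3). This proves (a).

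For (b), let $s=\log(w/w')$, $w_t=w'(w/w')^t$ and $z_t=z'(n)(z(n)/z'(n))^t$, for $t\in[0,1]$. Since $\bar w(\mathbf z)\le z(n)+P\le\varsigma(n)$, and likewise for $\mathbf z'$, we have $w_t\le\varsigma(n)$. Where $w_t>z_t$,

$$\frac d{dt}[w_t-z_t]^+=w_t\Big(s-\frac{z_t}{w_t}\log\frac{z(n)}{z'(n)}\Big)\in w_t\,[s-b,\ s+a].$$

Integration shows that the difference of the two new powers lies in

$$\varsigma(n)\,\big[-[b-s]^+,\ [s+a]^+\big].$$

The bracketed interval contains zero, does not depend on $n$, and has length $a+b+\operatorname{dist}(s,[-a,b])$. At receiver $k$, the log-ratio of the two new interference values equals their difference divided by a number at least $\xi_k(n)$. Summing over the interferers gives (8).

Existence in Proposition 1 follows from Brouwer's theorem. A ratio of two minima lies between the ratios of their arguments. By (a), the distances in (8) therefore vanish for two best responses, and also for two responses (5) at the same prices. Two equilibria thus satisfy $\mathbf V\le\mathbf M\mathbf V$, which forces $\mathbf V=\mathbf 0$ and hence equal powers. Comparing the best-response iterates with $\mathbf p^\star$ gives $\mathbf V^{(j)}\le\mathbf M^j\mathbf V^{(0)}\to\mathbf 0$.

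## Appendix B: Proof of Theorem 1

Compare $\mathbf p(\boldsymbol\gamma^{(j)})$ with $\mathbf p^\star$, and mark equilibrium quantities by a star. Put $\bar V_k=\limsup_jV_k^{(j)}<\infty$ and $s_k=\log(w_k/w_k^\star)$. We claim that

$$\limsup_j\operatorname{dist}(s_k,I_k)\le\bar V_k.\tag{11}$$

Given (11), inequality (8) yields $\bar{\mathbf V}\le2\mathbf M\bar{\mathbf V}$, so $\bar{\mathbf V}=\mathbf 0$. Then $\mathbf z_k\to\mathbf z_k^\star$ and $w_k\to w_k^\star$, which proves the theorem.

For rate users the distance is zero. Fix an EE user, drop its index, and write $\varsigma=\min_n\varsigma(n)$. Take $\theta'>\theta>\bar V$, and consider only $j$ so large that $V\le\theta$. Lemma 1 gives $|\log(W/W^\star)|\le\theta$.

*Eventually $1/\gamma\ge e^{-\theta'}W^\star$.* The price increases only if $W<w\le\varsigma$. By (10), the increase is at most

$$\tau N(w-W)\le\frac1W-\frac1w\le\frac1W-\gamma.$$

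So an increase never takes $\gamma$ above $1/W\le e^\theta/W^\star$. While $\gamma>e^{\theta'}/W^\star$, we have $\Phi\ge\min\{W-w,\ W-\min_nz(n)\}$. Both terms are bounded away from zero, the second by compactness. The assertion follows because the steps are nonsummable.

*If $g=\log(\bar w^\star/W^\star)>\theta$, then eventually $1/\gamma\le e^{\theta'}W^\star$.* Here Lemma 1 gives $\log(\bar w/W)\ge g-\theta>0$. The price therefore decreases only if $w=1/\gamma<W\le\varsigma$. The decrease is at most $\tau N(W-w)\le\gamma-1/W$, so it never takes $\gamma$ below $1/W\ge e^{-\theta}/W^\star$. While $\gamma<e^{-\theta'}/W^\star$, the quantity $-\Phi\ge w-W$ is bounded away from zero. The assertion follows as before.

Let $m=\log(\bar w/\bar w^\star)\in I$. The first assertion gives $s\ge\min(-\theta',m)$. If $g>\theta$, the second gives $s\le\theta'$. If $g\le\theta$, then $w\le\bar w$ gives $s\le m+\theta$. Since $0,m\in I$, eventually $\operatorname{dist}(s,I)\le\theta'$. Letting $\theta'\downarrow\bar V$ proves (11).

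## Appendix C: Networks at Low SNR

*Speeds.* Multiply $\xi_k$, $P_k$, $\Psi_k$ and all $D_{k,i}$ by $\lambda>0$, and divide all $D_{i,k}$ by $\lambda$. This change of power unit preserves $\mathbf M$. It multiplies $\mathbf p_k$ and $\Phi_k$ by $\lambda$ and divides $\gamma_k$ by $\lambda$. In the old units, user $k$ now takes the step $\lambda^2\tau^{(j)}$. We may therefore give each EE user any constant *speed* $c_k>0$ multiplying the common step.

*Skeletons.* A skeleton specifies cross gains $D_{k,i}(n)$ and, for each user, a set of allowed subchannels, real offsets $o_k(n)$ and a budget $b_k>0$. User $k$ *hears* $i$ on $n$ if $D_{k,i}(n)>0$. Each EE user has one allowed *anchor* subchannel $n_k$, on which nobody hears it.

Levels $w_k\in\mathbb R$, *floors* $\zeta_k(n)$ and powers $q_k(n)$ are related by

$$\zeta_k(n)=o_k(n)+\sum_{i\ne k}D_{k,i}(n)q_i(n),\qquad q_k(n)=[w_k-\zeta_k(n)]^+,$$

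except that $q_k(n)=0$ on the anchor and on subchannels that are not allowed. The *target* of an EE user is $u_k=\zeta_k(n_k)$. Put

$$f_k(w)=w-u_k+\sum_{n\ne n_k\ \rm allowed}[w-\zeta_k(n)]^+.$$

For a rate user, $f_k$ is just the sum over its allowed subchannels. From now on, $\bar w_k$ denotes the root of $f_k=b_k$. A *state at* $\mathbf x$ is a solution of these relations with $w_k=\min(x_k,\bar w_k)$ for EE users and $w_k=\bar w_k$ for rate users.

For small $\epsilon>0$, realize the skeleton by a network with the same cross gains and

$$\xi_k(n)=\begin{cases}1-\sqrt\epsilon+\epsilon o_k(n)&\text{on the anchor},\\1+\epsilon o_k(n)&\text{on other allowed subchannels},\\1+\sqrt\epsilon&\text{elsewhere}.\end{cases}$$

Rate users have $P_k=\epsilon b_k$. EE users have $P_k=\sqrt\epsilon+\epsilon b_k$ and $\Psi_k=\varphi(1,1-\sqrt\epsilon)$. As $\epsilon\to0$, $\mathbf M$ tends to the matrix $\mathbf M_0$ with off-diagonal entries $\max_nD_{k,i}(n)$.

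Write the EE prices as $\gamma_k=1-\epsilon x_k$, and put $\hat x_k=x_k/(1-\epsilon x_k)\ge x_k$.

**Lemma 2.** *Fix a skeleton with $\|\mathbf M_0\|<1$ and a bound on the levels. For small $\epsilon$, any state at $\hat{\mathbf x}$ within this bound gives the priced equilibrium, with water levels $1+\epsilon w_k$. Uniformly over such states,*

$$\Phi_k/\epsilon=f_k(u_k)-f_k(w_k)+O(\sqrt\epsilon),\qquad k\in\mathcal K_E.\tag{12}$$

*Proof:* At a level $1+\epsilon w$ with $w$ bounded, the anchor is used and the forbidden subchannels are not. The total power is $\epsilon f_k(w)$, plus $\sqrt\epsilon$ for an EE user. Since $1/\gamma_k=1+\epsilon\hat x_k$, the state solves (5), whose solution is unique.

In the second equation of (3), the anchor contributes $\Psi_k+\epsilon^{3/2}(w-u_k)+O(\epsilon^2)$. Every other subchannel contributes $O(\epsilon^2)$. Hence $W_k=1+\epsilon(u_k+O(\sqrt\epsilon))$, which gives (12). ∎

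## Appendix D: Proof of Theorem 2

### A. Parameters

Fix $\alpha\in(1/2,0.55]$ with $\alpha<\bar\rho$. Choose the remaining parameters in this order:

1. a large odd integer $L$, and $\delta=L^{-2}$;
2. a small $\eta\in(0,\alpha^L/4]$, and then a large $U$;
3. a small tolerance $\nu\in(0,\eta)$;
4. a large perfect square $\Lambda$;
5. a small $\epsilon$, and then a small $\tau_0$.

Constants in $O(\delta)$ and $O(1/L)$ are absolute. Other constants may depend on parameters chosen earlier, and $o(1)$ refers to $\Lambda\to\infty$. No constant depends on time or on the step sequence.

The EE users are *relays* $1,\dots,L$, a *repeater* $0$, a *clock* $C$ and a *starter* $S$. The users *upstream* of relay $k$ are $0,\dots,k-1$ if $k<L$, and $1,\dots,L-1$ if $k=L$. Set $A_0=1$ and, summing over upstream users,

$$y_k=-\sum_i(-\alpha)^{k-i}w_i,\qquad h_k=\sum_i\alpha^{k-i}A_i,\qquad A_k=h_k-\eta.\tag{13}$$

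At $\eta=0$ we have $A_k=\alpha(2\alpha)^{k-1}$ for $1\le k<L$, and $A_L=\alpha(2\alpha)^{L-1}-\alpha^L$. We may thus assume that all $A_k\ge1/2$ and that $\mu=1/A_L\le1/2$ is as small as we wish. Put $Q=2\sum_{k=0}^L(A_k+3)$ and

$$t_k=2(L-k),\qquad\Delta_k=\begin{cases}2L-1&k\text{ odd},\\2L-3&k\text{ even},\end{cases}\qquad\pi_k=\eta/\Delta_k.$$

Let $v(t)=1-2e^{-t}$. Define $e_k$ as a continuous function of $(-1)^{k+1}w_C$. It equals $0$ on $[v(t_k),v(t_k+1)]$, equals $-3\eta$ outside $[v(t_k-\delta),v(t_k+1+\delta)]$, and is linear in between. For $k=L$, both left endpoints are replaced by $-\infty$.

Finally, let $\sigma$ denote clipping to $[0,1]$, and put $\chi=\sigma(3w_S/U-1)$.

### B. The skeleton

All cross gains not mentioned below are zero, and users are allowed only where stated.

*Chain.* Relay $k$ has a group consisting of its anchor and $r_k=\Lambda^{2(L+1-k)}$ further subchannels. Its upstream users are also allowed there. On this group, each of these users except the first hears its predecessor with gain $\alpha$, and so does $k$.

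Choose the offsets so that the upstream users transmit $Q$ when all their levels vanish. Their powers stay positive when $|w_i|\le A_i+3$. The interference at relay $k$ is then $y_k$ plus a constant. Choose its floor on the $r_k$ subchannels to be $y_k+\eta$.

Give relay $k$ also a new group of $\Lambda r_k$ subchannels with a common floor $\ell_k$. Using the gates described next, we arrange that

$$u_k=y_k+e_k-Q\chi,\qquad\ell_k=\begin{cases}A_k-\pi_k-(2A_k-\pi_k)\chi&k\text{ odd},\\A_k-\pi_k&k\text{ even}.\end{cases}\tag{14}$$

*Gates.* A gate is a rate user with budget $mb$, allowed on a given group of $m$ subchannels and on $m$ new ones. If its floors on the two groups are $\zeta'$ and $\zeta''$, it puts the power

$$b\,\sigma\Big(\frac12+\frac{\zeta''-\zeta'}{2b}\Big)$$

on each subchannel of the first group.

Let a driver, $C$ or $S$, with level $w$ transmit $Q+w$ on one of the two groups. The gate hears the driver there with gain $g$, and one relay hears the gate on the first group with gain $g$. By choosing the driven group, the offsets and $b$, we add any term $\lambda\sigma(\text{const}+\omega w)$ with $\lambda>0$ and $\omega\neq0$ to that relay's floor. The gain needed is $g=\sqrt{2\lambda|\omega|}$.

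Up to a constant, each $e_k$ is a sum of at most two such terms, with $g=O(\sqrt\eta)$. Each term in $\chi$ in (14) needs one, with $g=O(U^{-1/2})$.

*Feedback.* On one more subchannel, relay $L$ transmits $Q+w_L$. This is the anchor of both the repeater and the clock. They hear $L$ with gain $\mu$, and we set $u_0=u_C=\mu w_L$. The starter has a private anchor with $u_S=0$.

*Budgets.* Relay $k$ has $b_k=\Lambda r_k\pi_k$, and the starter's budget is such that $\bar w_S=U$. Let $m_0$ and $m_C$ count the subchannels allowed so far to the repeater and the clock. Give these two users $\Lambda^{3/2}m_0$ and $\Lambda^2m_C$ private subchannels, respectively, with floor $2$. Their budgets equal these two numbers.

The matrix $\mathbf M_0$ is $\alpha$ times a shift, plus two entries $\mu$, plus $O(L)$ gate gains. Our order of choices therefore gives $\|\mathbf M_0\|<\bar\rho$, and then $\|\mathbf M\|<\bar\rho$.

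### C. Equations of motion

Apart from the $r_k$ and $\Lambda r_k$ subchannels above, relay $k$ is allowed on only $O(r_k/\Lambda^2)$ subchannels. For bounded levels,

$$f_k(w)=r_k\big(\Lambda[w-\ell_k]^++[w-y_k-\eta]^++O(\Lambda^{-2})\big).$$

Thus $\bar w_k=\ell_k+\pi_k+O(1/\Lambda)$. Similarly, $\bar w_0$ and $\bar w_C$ equal $3+O(1/\Lambda)$.

These formulas describe the priced equilibrium whenever

$$x_k\ge-A_k-1\quad(0\le k\le L),\qquad x_C,x_S\ge-2.\tag{15}$$

To see this, take a trial value of $w_L$ in $[-A_L-1,A_L+1]$. Compute in turn $w_0$, $w_C$, $w_S$, the gates, and $w_1,\dots,w_L$. This maps the interval continuously into itself. A fixed point is a bounded state, so Lemma 2 applies.

At zero prices all budgets bind, $\chi=1$, and $u_k<\ell_k$ for every relay. Hence $G_k=-\Phi_k(\mathbf 0)/\epsilon$ is positive for every EE user. It equals $b_k(1+O(1/\Lambda))$ for $k\ne S$. Choose the speeds

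$$c_k=\frac{\Lambda^2(1-\epsilon x_k^\circ)}{G_k},\qquad x_k^\circ=\begin{cases}\Lambda^2(L+t_k)&k\text{ an even relay},\\\Lambda^2L&k=S,\\4&\text{otherwise}.\end{cases}$$

Let iteration $j$ last a time $\tau^{(j)}$, and interpolate $\mathbf x$ linearly. Initially $x_k=1/\epsilon$. The powers and $\boldsymbol\Phi$ remain exactly constant while all budgets bind, and each $x_k^\circ$ exceeds the corresponding $\bar w_k$. Therefore $\mathbf x$ moves in a straight line and reaches $\mathbf x^\circ$ after a time $1/(\epsilon\Lambda^2)$. We call this moment $t=-L$.

From then on, (12) gives, almost everywhere,

$$\dot x_k=\frac{a_k}{\pi_k}\Big\{\Lambda^2\big([u_k-\ell_k]^+-[w_k-\ell_k]^+\big)-\Lambda[w_k-y_k-\eta]^+\Big\}+O(1/\Lambda)\tag{16}$$

for the relays, and

$$\begin{aligned}\dot x_0&=a_0\big\{\sqrt\Lambda\,(\mu w_L-w_0)-\Lambda^2[w_0-2]^+\big\}+O(1/\Lambda),\\\dot x_C&=a_C\big\{\mu w_L-w_C-\Lambda^2[w_C-2]^+\big\}+O(1/\Lambda),\\\dot x_S&=-a_S\Lambda^2w_S/U+O(1/\Lambda).\end{aligned}\tag{17}$$

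Here each $a_k=1+O(1/\Lambda)$, and $w_k=\min(x_k,\bar w_k)$ with $\bar w_k$ taken from the latest iterate. For fixed $\Lambda$, the errors from (12), from replacing $\hat x_k$ by $x_k$, and from interpolation vanish as $\epsilon,\tau_0\to0$. They are included in $O(1/\Lambda)$.

The estimates below keep the trajectory strictly inside (15) and keep every $x_k$ below $\Lambda^3$. Hence the equations stay valid and the projection in (7) never acts.

### D. Behavior of one relay

Call a user $k\in\{0,\dots,L\}$ *high* if $|w_k-A_k|\le\nu/100$, and *low* if $|w_k+A_k|\le\nu$. Assume for now that $\chi=0$ and

$$-A_k-\nu\le w_k\le A_k+\nu/100\qquad(0\le k\le L).\tag{18}$$

A relay has the *up pattern* if its upstream users at odd distance are high and those at even distance are low. It has the *down pattern* if the opposite holds. It is *blocked* if at least one upstream user is in its down-pattern state.

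Since $\alpha/(1-\alpha^2)<0.79$ and $\alpha^2/(1-\alpha^2)<0.44$, (13) and (18) give

$$-h_k-0.8\nu\le y_k\le h_k+\nu.\tag{19}$$

Likewise, the up pattern gives $|y_k-h_k|\le\nu$, the down pattern gives $|y_k+h_k|\le0.8\nu$, and blocking gives $y_k\le h_k-\alpha^L+2\nu$.

Call a relay *idle* if $u_k\le\ell_k$. Since $\ell_k\ge h_k-2\eta$, a relay is idle whenever it is blocked or $e_k=-3\eta$. Equation (16) now gives four rules.

**(R1) Falling.** If the relay is idle, has the down pattern and starts from $x_k=A_k$, then $x_k$ reaches $-A_k+0.85\nu$ in time $O(1/\Lambda)$. Indeed, until then $w_k-y_k-\eta\ge0.05\nu$.

**(R2) Staying low.** An idle relay has $\dot x_k\le O(1/\Lambda)$. By (19), any relay with $x_k\le-A_k-0.8\nu$ has $\dot x_k\ge-O(1/\Lambda)$. Over a time $O(L)$, these drifts amount to $o(1)$. In particular, a relay that has fallen stays within $0.9\nu$ of $-A_k$ over such a time, as long as it is idle.

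**(R3) Rising.** With the up pattern and $e_k=0$, we have $|u_k-A_k-\eta|\le\nu$. So $x_k$ reaches $A_k$ in time $o(1)$. It then grows at a rate between $(1-\delta)\Lambda^2\Delta_k$ and $(1+\delta)\Lambda^2\Delta_k$.

**(R4) Staying high.** While $x_k\ge A_k$, the relay is high and $|\dot x_k|\le2\Lambda^2\Delta_k$. If it is also idle, then $\dot x_k=-\Lambda^2(1+O(1/\Lambda))$.

Suppose that a relay with $x_k\le\delta\Lambda^2$ enters a time window of length $1+O(\delta)$, and that (R3) applies except within $O(\delta)$ of its ends. By (R3) and (R4), it leaves with $x_k=\Lambda^2\Delta_k(1+O(\delta))$. If it is then idle, it stays high until $x_k$ returns to $A_k$. This happens at time

$$1+\Delta_k+O(1/L)\tag{20}$$

after the window began.

By (17), the repeater copies a high or low state of relay $L$ in time $O(\Lambda^{-1/2})$. As $\mu\le1/2$, it keeps satisfying (18), and it settles within $0.6\nu$ of $-1$ while $L$ is low. For relays, the upper bound in (18) follows from the formula for $\bar w_k$. The lower bound follows from (R2), as long as each relay rises once in every period of length $O(L)$. Thus (18) cannot be the first assertion to fail in the induction below.

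### E. One period

Call a time *regular* if $\chi=0$ from then on, (18) holds, and

- the repeater is high, $A_L\le x_L\le\delta\Lambda^2$ and $|x_C+1|\le\delta$;
- $|x_k+A_k|\le0.9\nu$ for every odd relay $k<L$;
- $|x_k/\Lambda^2-t_k|\le1/4$ for every even relay $k$.

We show that a regular time is followed by another after $4L-2+O(1/L)$. Within this subsection, time is measured from the first of them.

*First half.* While $L$ is high, (17) gives $1-x_C(t)=(1-x_C(0))e^{-t}+O(\nu)$. For small $\nu$ and $t\le2L+1$,

$$v(t-\delta)\le x_C(t)\le v(t+\delta).\tag{21}$$

So an odd relay has $e_k=-3\eta$ outside $[t_k-2\delta,t_k+1+2\delta]$. It has $e_k=0$ on $[t_k+\delta,t_k+1-\delta]$, and from time $0$ if $k=L$. Even relays are blocked by the high repeater. By (R4), even relay $k$ reaches $A_k$ within $1/3$ of time $t_k$.

The relays therefore act one at a time, in the order $L,L-1,\dots,1$. When $k$ acts, its upstream users still have their initial states, with even indices high and odd indices low. This is the up pattern for odd $k$ and the down pattern for even $k$. Hence the even relays fall and stay low, and the odd relays rise. By (20), odd relay $k$ returns to $A_k$ at time

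$$2L+t_k+O(1/L),\tag{22}$$

provided that it remains idle after its window, as verified below.

*Fall of relay $L$.* At time $2L+O(1/L)$, all other relays have switched, so $L$ has the down pattern. The clock has passed every odd window, and the even windows lie in $w_C<0$. Thus all $e_k$ equal $-3\eta$, and this persists during any time $o(1)$. Relay $L$ falls and the repeater follows. Both are low at a time $t'=2L+O(1/L)$, at which $|x_C-1|\le\delta$.

*Second half.* While $L$ is low, (21) holds for $-x_C(t'+t)$. Odd relays $k<L$ are blocked by the low repeater, which confirms (22) for them. Relay $L$ is blocked as long as relay $1$ is high. Even relays are idle outside their windows, which begin at $t'+t_k+O(\delta)$.

The relays again act one at a time, in the order $L-1,\dots,1$, now with the opposite upstream states. The odd relays fall and stay low, and the even relays rise. By (20), even relay $k$ is due to return to $A_k$ at time

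$$t'+t_k+2L-2+O(1/L).\tag{23}$$

*Rise of relay $L$.* Relay $1$ starts to fall at $t''=t'+2L-2+O(1/L)$. The clock has passed every even window, and the odd windows with $k<L$ lie in $w_C>0$. So, during any further time $o(1)$, all relays $k<L$ are idle and $e_L=0$.

Relay $L$ may start to rise before relay $1$ has finished falling. However, that fall takes time $O(1/\Lambda)$, during which the repeater moves by only $O(\Lambda^{-1/2})$. The repeater therefore stays low until (R1) is complete.

Now $L$ has the up pattern. It rises and the repeater follows, within time $o(1)$, so that $x_L=o(\Lambda^2)$. By (23) and (R4), every even relay has $x_k/\Lambda^2=t_k+O(1/L)$. The odd relays $k<L$ are within $0.9\nu$ of $-A_k$ by (R2), and $|x_C+1|\le\delta$ by (21). This time is regular.

### F. Start-up

It remains to reach a regular time from $\mathbf x(-L)=\mathbf x^\circ$. By (17), $x_S$ decreases at rate $\Lambda^2(1+O(1/\Lambda))$ until it reaches $U$, and then decays to $o(1)$. Hence $\chi$ changes from $1$ to $0$ within $o(1)$ of time $0$, and stays $0$ forever.

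While $\chi=1$, all relays are idle by the choice of $Q$. By (16), the even relays stay high and have $x_k(0)=\Lambda^2(t_k+o(1))$.

An odd relay has $\ell_k=-A_k$, so (16) brings it to $-A_k+\nu/2$ in time $o(1)$. Rule (R2) then applies, because for odd $k$ the lower bound in (19) does not use the upper bound on $w_0$. The repeater becomes low in time $o(1)$. The clock satisfies $|x_C(0)+1|\le5e^{-L}+O(\nu)<\delta/2$.

While $\chi$ changes, $u_k-\ell_k$ is at most its value for $\chi=0$, since $Q\ge2A_k$. Even relays are blocked by their low predecessors, and odd relays $k<L$ have $e_k=-3\eta$. So all relays $k<L$ remain idle. Once $\chi=0$, relay $L$ has the up pattern and $e_L=0$. It rises, the repeater follows, and a regular time occurs at $t=o(1)$.

By induction, $w_L$ alternates forever between neighborhoods of $A_L$ and $-A_L$. Since $\sum_j\tau^{(j)}=\infty$, the iteration runs through infinitely many periods. The power of relay $L$ on the feedback subchannel is a fixed positive multiple of $Q+w_L$, so it does not converge.

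## Appendix E: Proof of Proposition 3

Index users and subchannels modulo $5$, and let $\alpha=0.95$. Subchannel $k$ is the anchor of user $k$, and users $k-1$ and $k-2$ are also allowed on it. There, $k$ hears $k-1$ and $k-1$ hears $k-2$, both with gain $\alpha$. Then $\|\mathbf M_0\|=0.95$.

Choose the offsets so that, at $\mathbf w=\mathbf 0$, all targets are $0$ and all allowed non-anchor powers are $1$. Take $b_k=3$, so that the budgets are slack near $\mathbf x=\mathbf 0$. There, $u_k=\alpha w_{k-1}-\alpha^2w_{k-2}$, and Lemma 2 gives

$$\Phi_k/\epsilon\longrightarrow3(\alpha x_{k-1}-\alpha^2x_{k-2}-x_k).$$

The first derivatives converge too. Indeed, (3) gives

$$\frac{\partial W}{\partial z(n)}=\frac{W/z(n)-1}{\sum_m\log(W/z(m))}$$

on the three subchannels in use, with the sum taken over them. This tends to $1$ on the anchor and to $0$ on the others.

The limiting Jacobian has eigenvalues $3(\alpha\omega-\alpha^2\omega^2-1)$, where $\omega^5=1$. None is zero, because the roots of $s^2-s+1$ have modulus one. For $\omega=e^{2\pi i/5}$ the real part is

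$$3(0.95\cos72^\circ+0.9025\cos36^\circ-1)>0.07.$$

For small $\epsilon$, $\boldsymbol\Phi$ therefore has a zero near $\mathbf x=\mathbf 0$, which yields the unique NE. The Jacobian of $\boldsymbol\Phi/\epsilon$ there has an eigenvalue $\lambda$ with positive real part. Locally, (7) is the smooth map $\mathbf x\mapsto\mathbf x+\tau\boldsymbol\Phi/\epsilon$. Since $|1+\tau\lambda|>1$ for every $\tau>0$, the fixed point is unstable.
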